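# When do pairs of positions determine a stochastic 2nd order differential equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift and diffusion functions of a stationary second order Langevin process are usually estimated from three or more consecutive positions. We ask what is determined by the joint law of only two positions, given for small time lags. For a scalar process with continuous coefficients and finite mean kinetic energy, both functions are determined on the support of the process, by explicit formulas. For periodic coefficients a velocity moment of any order $p>1$ suffices, while moments of order $p<1$ do not. In higher dimensions we compare smooth nondegenerate models with a common diffusion matrix, subject to integrability conditions. The drift is then determined if the acceleration of the stationary probability current obeys Lagrange's equations, with a positive definite mass matrix and an arbitrary dissipation function. In the plane it is also determined among models for which this acceleration is close enough to being linear in the velocity. In general, uniqueness fails in every dimension $N\ge2$. For $N\ge3$ it fails arbitrarily close to the damped harmonic oscillator.

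## I. Introduction

A system with inertia that is driven by white noise is commonly described by the Itô equations

$$dX_t=V_t\,dt,\qquad dV_t=f(Y_t)\,dt+g(Y_t)\,dB_t .\tag{1}$$

Here $X_t\in\mathbb R^N$, $Y=(X,V)$, and $B$ is a Wiener process. The drift $f$ and the diffusion matrix $D=gg^t$ depend on $y=(x,v)$. A *model* will mean a choice of $f$ and $g$ together with a stationary solution. We write $\langle h\rangle=\mathbb E\,h(Y_0)$ and $\partial_i=\partial/\partial v_i$, and sum over repeated indices.

Often only $X$ is recorded, and $V$ is replaced by the chord velocity

$$W_\tau=(X_\tau-X_0)/\tau .\tag{2}$$

Lehle and Peinke [1] showed how $f$ and $D$ can be recovered from the conditional moments of the *increments* of this quantity. One increment involves three positions. The related estimators in [2–5] also use at least three.

The analysis in [1] contains one more equation. If $\rho$ is the density of $Y$, then the density of $(X_0,W_\tau)$ is $\rho+\tau m_1+\tau^2m_2+\dots$, with

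$$m_1=-\tfrac12\partial_i(\rho f_i)+\tfrac16\partial_i\partial_j(\rho D_{ij}).\tag{3}$$

In [1] this term is treated as a bias and is removed by extrapolation. Compare it, however, with the stationary Fokker–Planck equation

$$v\cdot\nabla_x\rho=-\partial_i(\rho f_i)+\tfrac12\partial_i\partial_j(\rho D_{ij}).\tag{4}$$

The same two expressions occur with different weights, so they can be separated:

$$\partial_i\partial_j(\rho D_{ij})=6\,v\cdot\nabla_x\rho-12m_1,\qquad \partial_i(\rho f_i)=2\,v\cdot\nabla_x\rho-6m_1 .\tag{5}$$

This raises the question whether the third position is needed at all. We call the law of $(X_0,X_\tau)$ the *pair law*. Two models are *pair equivalent* if their pair laws agree for a sequence of lags $\tau\to0$. Must pair equivalent models coincide? Pair laws are all that is available when particles are linked across two exposures only, or when only displacement distributions are measured.

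Earlier results cover other kinds of data. Two-time laws of the *complete* state determine the generator [6]. The stationary density alone does not determine both coefficients [7]. Even with $D$ known, it fixes the drift only in one dimension, which is the non-uniqueness of Thomson's well-mixed models [8]. One-time marginals generically identify a nondegenerate first order equation, but only in a transient state [9]. Covariance functions identify linear models [10]. Short-time expansions of displacement distributions are classical in the theory of liquids [11,12]. To our knowledge, the inverse problem for pair laws with unknown nonlinear $f$ and $D$ has not been treated.

The aim of this paper is to show that the answer depends on the dimension and on the structure of the force. It is organized as follows. Sec. II proves uniqueness for scalar processes under a moment condition on the velocity. For $N\ge2$, Eq. (5) is not sufficient, and Sec. III supplies the term $m_2$ for smooth models. Given a common $D$ and suitable integrability, this term determines the drift of mechanical systems (Sec. IV) and of planar systems with weak nonlinearity in $v$ (Sec. V). Sec. VI constructs different models with identical pair laws. Sec. VII treats the test case of [1] and measurement noise. Technical steps are given in the appendices.

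## II. Scalar processes

Let $N=1$, and let $f$ and $g$ be merely continuous. We consider two settings.

- **(a)** The velocity satisfies $\langle v^2\rangle<\infty$.
- **(b)** The coefficients are $2\pi$-periodic in $x$, and $\langle|v|^p\rangle<\infty$ for some $p>1$. Stationarity now refers to $(X\bmod2\pi,V)$, and the pair law is the law of $(X_0\bmod 2\pi,\,X_\tau-X_0)$.

Setting (b) includes free motion, where $f$ and $g$ depend on $v$ only and the data are just the displacement distributions.

Integrating Eq. (5) would require information on $\rho f$ and $\rho D$ at infinite velocity. This can be avoided by a suitable observable. Let $\chi(x)$ be smooth, with compact support in (a) and periodic in (b). Let $\eta\in C_c^\infty(\mathbb R)$ and $\phi''=\eta$. We average $\chi$ along the chord and set

$$\bar\chi=\frac1\tau\int_0^\tau\chi(X_0+tW_\tau)\,dt,\qquad Q(\tau)=\mathbb E\big[\bar\chi\,\phi(W_\tau)\big].\tag{6}$$

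The function $Q$ depends only on the pair laws.

**Theorem 1.** *In both settings,*

$$\langle\chi\eta D\rangle=12\lim_{\tau\to0}\frac{\langle\chi\phi\rangle-Q(\tau)}{\tau},\qquad
\langle\chi\eta f\rangle=-\langle v\chi'\phi'\rangle-\tfrac12\langle\chi\eta'D\rangle .\tag{7}$$

*Consequently, every pair equivalent model with continuous coefficients has the same $f$ and $D$ on the support of $Y_0$.*

*Proof.* Write $W=W_\tau$ and define

$$e(w)=\phi(w)-w\phi'(w),\qquad b(v,w)=\phi(v)-\phi(w)-\phi'(w)(v-w).$$

The functions $e$ and $\phi'$ are bounded. Let $\hat\chi=\tau^{-1}\int_0^\tau\chi(X_t)\,dt$. Because the path and its chord have the same end points,

$$\frac1\tau\int_0^\tau\chi(X_t)V_t\,dt=\frac1\tau\int_{X_0}^{X_\tau}\chi(x)\,dx=\bar\chi W .$$

Now multiply $\phi(V_t)=e(W)+\phi'(W)V_t+b(V_t,W)$ by $\chi(X_t)$ and average over $t$. By stationarity,

$$\langle\chi\phi\rangle-Q(\tau)=\mathbb E\big[e(W)(\hat\chi-\bar\chi)\big]+\mathbb E\,G,\qquad G=\frac1\tau\int_0^\tau\chi(X_t)\,b(V_t,W)\,dt .\tag{8}$$

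We have $|\hat\chi-\bar\chi|\le2\|\chi'\|_\infty\int_0^\tau|V_t-V_0|\,dt$. Moreover $V_t\to V_0$ in $L^1$, since the convergence holds almost surely and the law of $V_t$ is constant. The first term in Eq. (8) is therefore $o(\tau)$. App. A shows that

$$\mathbb E\,G=\tfrac{\tau}{12}\langle\chi\eta D\rangle+o(\tau),\tag{9}$$

which gives the first formula.

For the second, apply Itô's formula to the bounded function $\chi(x)\phi'(v)$. The martingale part has the bounded integrand $\chi\eta g$. The drift part $v\chi'\phi'+\chi\eta f+\frac12\chi\eta'D$ is integrable, so by stationarity its mean is zero.

Finally, $W_\tau\to V_0$ almost surely. Pair equivalent models thus have the same law of $Y_0$, and both satisfy the moment condition if one does. By Eq. (7) they have the same $\langle\chi\eta D\rangle$, and then the same $\langle\chi\eta f\rangle$, for all $\chi$ and $\eta$. Continuity completes the proof. ∎

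No growth condition or nondegeneracy of the coefficients has been used.

## III. The pair density to second order

Now let $N$ be arbitrary. A model is called *regular* if $f$ and $g$ are smooth, $g$ is invertible, $Y_0$ has a smooth density $\rho>0$, and

$$\big\langle 1_K(x)\,(|v|+|f|+\|g\|)^6\big\rangle<\infty\quad\text{for all compact }K\subset\mathbb R^N .$$

As in Nelson's kinematics [13], we split the drift as $f=a+s$, where

$$s_i=\frac{\partial_j(\rho D_{ij})}{2\rho}.\tag{10}$$

Equation (4) then reads $v\cdot\nabla_x\rho+\partial_i(\rho a_i)=0$. So $(v,a)$ is the flow field of the stationary probability current, and we call $a$ the *current acceleration*. For Kramers' equation in thermal equilibrium, $a$ is the conservative force and $s$ is the friction.

Let $\phi\in C_c^\infty(\mathbb R^{2N})$, with subscripts on $\phi$ denoting velocity derivatives. App. B proves that for a regular model

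$$\mathbb E\,\phi(X_0,W_\tau)=\langle\phi\rangle+\tau\big\langle\tfrac12f_i\phi_i+\tfrac16D_{ij}\phi_{ij}\big\rangle+\tau^2m_2[\phi]+O(\tau^3),\tag{11}$$

where

$$\begin{aligned}m_2[\phi]=\big\langle&-\tfrac16f_i\,v\cdot\nabla_x\phi_i-\tfrac1{24}D_{ij}\,v\cdot\nabla_x\phi_{ij}+\tfrac1{24}(s_is_j-a_ia_j)\phi_{ij}\\&+\tfrac1{60}s_iD_{jk}\phi_{ijk}+\tfrac1{720}D_{ij}D_{kl}\phi_{ijkl}\big\rangle .\end{aligned}\tag{12}$$

The first order term is Eq. (3).

Consider two pair equivalent regular models, and mark the second by a tilde. They have the same $\rho$, $m_1$ and $m_2$. Equation (5) gives $\partial_i\partial_j[\rho(\tilde D-D)_{ij}]=0$. For almost every $x$ the bracket is integrable in $v$, so its Fourier transform $E(k)$ satisfies $k^tE(k)k=0$. This has the following consequence.

**Lemma 1.** *For pair equivalent regular models, $\tilde D=D$ holds if $\tilde D-D$ is independent of $v$, or if it is a scalar function times the identity.*

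In the first case $E(k)$ is $\tilde D-D$ times the Fourier transform of $\rho(x,\cdot)$, which is nonzero near $k=0$. In the second case $E(k)$ is a multiple of the identity and hence vanishes. The lemma covers, for instance, any two models whose noise depends on position only.

Suppose now that $\tilde D=D$. Then $\tilde s=s$, and we put

$$u=\tilde f-f=\tilde a-a .$$

Equation (5) gives

$$\partial_i(\rho u_i)=0 .\tag{13}$$

In the difference of the two expressions (12), only the first term and the term $a_ia_j$ survive. We have $v\cdot\nabla_x\phi_i=\partial_i(v\cdot\nabla_x\phi)-\partial_{x_i}\phi$, and the velocity gradient drops out by Eq. (13). What remains is

$$\big\langle u_i(a_j+\tilde a_j)\,\phi_{ij}\big\rangle=4\,\langle u\cdot\nabla_x\phi\rangle\qquad\text{for all }\phi\in C_c^\infty .\tag{14}$$

## IV. Mechanical forces

We call a model *mechanical* if its current acceleration obeys Lagrange's equations with a dissipation function,

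$$(\nabla_v^2\mathcal L)\,a+(v\cdot\nabla_x)\nabla_v\mathcal L-\nabla_x\mathcal L=-\nabla_vR .\tag{15}$$

Here $\mathcal L$ and $R$ are smooth, the mass matrix $\nabla_v^2\mathcal L$ is positive definite, and $\mathcal L$ and its derivatives up to order two are polynomially bounded. No sign or growth condition is imposed on $R$.

**Theorem 2.** *Let a regular model be mechanical. Suppose that $\rho$ has moments of all orders and that $\langle|f|^4+|a|^2\rangle<\infty$. Then every pair equivalent regular model with $\tilde D=D$ and $\langle|\tilde f|^4\rangle<\infty$ has $\tilde f=f$.*

The second model is not assumed to be mechanical.

*Proof.* We use the Lagrangian as test function. Insert $\phi=\mathcal L(y)\zeta(y/n)$ into Eq. (14), where $\zeta\in C_c^\infty$ equals one near the origin. The integrands are bounded, uniformly in $n$, by $|u|(1+|a|+|u|)$ times a polynomial. This is integrable by Hölder's inequality, so Eq. (14) holds for $\phi=\mathcal L$. With $a+\tilde a=2a+u$ it becomes

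$$\big\langle u^t(\nabla_v^2\mathcal L)u\big\rangle=2\big\langle u\cdot[\,2\nabla_x\mathcal L-(\nabla_v^2\mathcal L)a\,]\big\rangle .\tag{16}$$

By Eq. (15), the square bracket equals $\nabla_v(R+v\cdot\nabla_x\mathcal L)$. By Eq. (13), $\rho u$ is orthogonal to velocity gradients (Lemma 2 in App. C, applied for almost every $x$). The right hand side thus vanishes, and $u=0$. ∎

The argument has two relatives. The occurrence of $\langle|a|^2\rangle$ in Eq. (12) corresponds to the sum rule for the mean square force [11]. In Brenier's least action principle [14], a pair law together with a minimal mean action singles out the equations of motion.

The theorem applies far from equilibrium. Consider

$$f=F(x)+\Omega(x)v-\nabla_vR_0(x,v),\qquad D=d(x)\,\mathrm{Id},\tag{17}$$

where $\Omega_{ij}=\partial_{x_i}A_j-\partial_{x_j}A_i$. Assume that $d$ lies between two positive constants, and that the smooth vector potential $A$ and its first two derivatives are polynomially bounded. The force $F$ need not be conservative, and $R_0$ may describe nonlinear friction or self-propulsion. Equation (15) holds with

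$$\mathcal L=\tfrac12|v|^2+A\cdot v,\qquad R=R_0-F\cdot v+\tfrac d2\log\rho .$$

The condition $\langle|a|^2\rangle<\infty$ follows from $\langle|f|^2\rangle<\infty$ by Lemma 3 in App. C. Together with Lemma 1 this gives the following.

**Corollary.** *Let a regular model have the form (17), with all moments of $\rho$ finite and $\langle|f|^4\rangle<\infty$. Its pair laws determine both $f$ and $D$ among all regular models with velocity independent noise and $\langle|\tilde f|^4\rangle<\infty$.*

## V. Processes in the plane

For $N=2$ there is a second mechanism, which needs no Lagrangian. We measure the nonlinearity in the velocity by

$$\kappa(a)=\sup_{x,v}\ \sup_{|e|=1}\ |x|\,\big|(e\cdot\nabla_v)^2a\big| .\tag{18}$$

**Theorem 3.** *Let $N=2$, and consider two pair equivalent regular models with $\tilde D=D$. Suppose that $J=\rho(\tilde f-f)$ is square integrable on $\mathbb R^4$. Suppose also that $J$ and its first derivatives decay faster than any power of $|v|$, locally uniformly in $x$. If $\kappa(a)<2/3$ and $\kappa(\tilde a)<2/3$, then $\tilde f=f$.*

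*Proof.* Put $\bar a=(a+\tilde a)/2$, so that $\kappa:=\kappa(\bar a)<2/3$. Equations (13) and (14) state that

$$\partial_iJ_i=0,\qquad 2\,\partial_{x_j}J_j+\partial_i(J_j\,\partial_j\bar a_i)=0 .\tag{19}$$

We derive a virial identity of Rellich–Pohozaev type for the matrix $T_{jk}(x)=\int J_jJ_k\,dv$. Fix $x\neq0$. Then $\nabla_v\bar a$ grows at most linearly in $v$, so integrations by parts in $v$ produce no boundary terms.

Two properties of divergence free fields in the plane are needed. First, $J=(\partial_2\psi,-\partial_1\psi)$ for a smooth $\psi$, and hence

$$J_1\partial_{x_l}J_2-J_2\partial_{x_l}J_1=-J\cdot\nabla_v\partial_{x_l}\psi .$$

By Lemma 2 this has zero integral over $v$. It follows that $\partial_{x_j}T_{jk}=2\int J_k\,\partial_{x_j}J_j\,dv$. Second,

$$2J_j\partial_iJ_k=\partial_i(J_jJ_k)+\delta_{ij}\,\partial_l(J_kJ_l)-\delta_{ik}\,\partial_l(J_jJ_l).\tag{20}$$

This is checked from $\partial_1J_1=-\partial_2J_2$ in the three cases $j=k$, $i=j\ne k$ and $i=k\ne j$, which are exhaustive for $N=2$.

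Multiply the second equation in (19) by $J_k$, integrate over $v$, and use Eq. (20):

$$\partial_{x_j}T_{jk}=\int(\partial_j\bar a_i)\,J_j\,\partial_iJ_k\,dv
=\int\Big[\tfrac12J_jJ_l\,\partial_j\partial_l\bar a_k-J_kJ_j\,\partial_j\partial_i\bar a_i\Big]dv .$$

Write $J=|J|e$, let $e'$ be a unit vector orthogonal to $e$, and put $H(e,e')=(e\cdot\nabla_v)(e'\cdot\nabla_v)\bar a$. Then

$$\nabla_x\cdot(Tx)=\int|J|^2\Big[1+\tfrac12\big(x-2(x\cdot e)e\big)\cdot H(e,e)-(x\cdot e)\,e'\cdot H(e,e')\Big]dv .\tag{21}$$

The vector $x-2(x\cdot e)e$ has length $|x|$, and polarization gives $|x||H(e,e')|\le\kappa$. The bracket is therefore at least $c=1-\frac32\kappa>0$.

Let $I(r)=\int_{|x|<r}\operatorname{tr}T\,dx$. Since $0\le x^tTx\le|x|^2\operatorname{tr}T$, the divergence theorem yields $rI'(r)\ge cI(r)$. If $I(r_0)>0$ for some $r_0$, then $I(r)\ge I(r_0)(r/r_0)^c$ for $r\geq r_0$. This contradicts $J\in L^2$. Hence $J=0$. ∎

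## VI. Different processes with the same pair laws

**Theorem 4.** *Each of the following consists of different models whose pair laws agree at all lags.*

1. *In the periodic scalar setting, the models $f=0$, $D=c(1+v^2)$ with $c>0$. They satisfy $\langle|v|^p\rangle<\infty$ for all $p<1$.*
2. *For $N=2$, two regular models that satisfy all assumptions of Theorem 3, except that $\kappa(a)=\kappa(\tilde a)=4$.*
3. *For each $N\ge3$, two regular models with standard Gaussian $\rho$. Their coefficients equal $f=-x-v$, $D=2\,\mathrm{Id}$ outside a compact set and are arbitrarily close to these in any $C^k$ norm. One can arrange either $\tilde D=D$ or $\tilde a=a=-x$.*

Part 3 shows that Theorem 3 has no analogue for $N\ge3$, and that the assumption $\tilde D=D$ in Theorem 2 cannot be omitted.

To verify stationarity we use Echeverría's theorem [15, Thm. 4.9.17]: if the martingale problem for a diffusion generator $L$ on $C_c^\infty$ is well posed, then a probability measure that annihilates all $Lh$ is invariant.

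*Proof of part 1.* For $\rho=1/[\pi(1+v^2)]$ the product $\rho D$ is constant. So a standard Cauchy $V_0$ and an independent uniform $X_0$ give a stationary solution. The velocity can be realized by

$$dV=\sqrt c\,(V\,dB^1+dB^2).$$

Thus $V_t=P_tV_0+P^0_t$, where $P_t>0$ and $(P,P^0)$ is independent of $V_0$. For $k>0$ define

$$\Psi(t,z)=\mathbb E\exp\Big(ik\int_0^t(P_rz+P^0_r)\,dr\Big).$$

This function is continuous in $t$. In the upper half plane it is holomorphic in $z$ and bounded by one.

For $\alpha>0$ we have $\mathbb E\,e^{i\alpha V_0}=e^{-\alpha}$, so averaging over $V_0$ amounts to setting $V_0=i$. This is the device of Lloyd's model [16]. It gives $\mathbb E\,e^{ik(X_\tau-X_0)}=\Psi(\tau,i)$.

The process $Z_t=P_ti+P_t^0$ stays in the upper half plane and has $d[Z,Z]=c(1+Z^2)\,dt$. By the flow property,

$$\Psi(t+h,i)=\mathbb E\Big[e^{ik\int_0^hZ_r\,dr}\,\Psi(t,Z_h)\Big].$$

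Apply Itô's formula up to the exit from a small disc around $i$, which occurs before time $h$ with probability $o(h)$. The right derivative in $t$ is found to be

$$\partial_t^+\Psi(t,i)=\Big[\tfrac c2(1+z^2)\,\partial_z^2\Psi+ikz\Psi\Big]_{z=i}=-k\,\Psi(t,i).$$

Hence $\Psi(\tau,i)=e^{-k\tau}$. The displacement is independent of $X_0$ and is Cauchy distributed with scale $\tau$, whatever the value of $c$. ∎

The other two parts rest on one observation: *a law of two points in $\mathbb R^3$ that is invariant under rotations is also invariant under reflections.* Indeed, any two points are fixed by the reflection in some plane through the origin. The mirror image of a pair is therefore a rotated copy of it, and the rotational average of any function of the pair is reflection invariant. Additional coordinates on which $O(3)$ does not act make no difference.

*Proof of part 3.* Let $O(3)$ act on the first three coordinates. Let $n=x\times v$ be formed from these coordinates and padded with zeros. Take a nonzero smooth cutoff $\theta=\theta(|y|^2)$ with compact support, and set

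$$a=-x+\lambda\theta n,\qquad D=2\,\mathrm{Id}+\mu\theta\,(xn^t+nx^t),\tag{22}$$

with $\lambda$ and $\mu$ small. Let $\rho$ be the standard Gaussian density, $g=D^{1/2}$ and $f=a+s$, with $s$ given by Eq. (10). The coefficients are globally Lipschitz. Since $n\cdot v=0$ and $\partial_in_i=0$, Eq. (4) holds.

A map $O\in O(3)$ sends the stationary process with parameters $(\lambda,\mu)$ to the one with parameters $(\det O)(\lambda,\mu)$. By the observation above, $(\lambda,\mu)$ and $(-\lambda,-\mu)$ have the same pair laws. The two alternatives in the statement are $\mu=0$ and $\lambda=0$. ∎

*Proof of part 2.* Let a particle with position $q$ and tangent velocity $p$ move on the unit sphere around a magnetic monopole:

$$dq=p\,dt,\qquad dp=(-|p|^2q-p+\lambda\,q\times p)\,dt+\sqrt2\,(\mathrm{Id}-qq^t)\,dB .$$

There is no explosion, because $|p|^2$ has drift $4-2|p|^2$. Under stereographic projection, with $\omega=(1+|x|^2)/2$ and $v^\perp$ the suitably oriented quarter turn of $v$, the coefficients become

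$$f=\frac{2(x\cdot v)v-|v|^2x}{\omega}-v+\lambda v^\perp,\qquad D=2\omega^2\,\mathrm{Id}.\tag{23}$$

Equation (4) is solved by $\rho\propto\omega^{-4}\exp(-|v|^2/2\omega^2)$, with $s=-v$. On the sphere this means that $q$ is uniform and $p$ is standard Gaussian in the tangent plane. This law is invariant. Rotations preserve the stationary process and reflections reverse $\lambda$, so $\lambda$ and $-\lambda$ have the same pair laws.

The probability that $q$ ever visits a given point is the same for all points. Its integral over the sphere is the mean area of a $C^1$ curve, which is zero. The pole of the projection is thus almost surely never visited, and Eq. (23) defines a regular model on $\mathbb R^4$. The difference $J=-2\lambda\rho v^\perp$ has the required decay, and $\int|J|^2dv\propto\omega^{-4}$ is integrable. Finally, $|2(x\cdot e)e-x|=|x|$ gives $\kappa=\sup_x2|x|^2/\omega=4$. ∎

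## VII. Test case and measurement noise

The test case of [1] is $f=-x-3v$, $g=1$, with $\rho\propto e^{-3(x^2+v^2)}$. The pair $(X_0,W_\tau)$ is Gaussian. Up to $O(\tau^2)$, its variances are $1/6$ and $(1-\tau)/6$ and its covariance is $-\tau/12$. This gives

$$m_1/\rho=\tfrac12-3xv-3v^2 .$$

The level curves are hyperbolas, in agreement with the bias of the density reported in Fig. 8(b) of [1]. Inserting this bias into Eq. (5) yields

$$\partial_v^2(\rho D)=(36v^2-6)\rho,\qquad\partial_v(\rho f)=(18v^2+6xv-3)\rho .$$

The integrable solutions are $D=1$ and $f=-x-3v$. The density and its bias thus contain the complete equation of motion.

Next, let each position carry independent Gaussian measurement noise with zero mean and an unknown covariance $\Sigma$ of any size. As $\tau\to0$, the measured displacement converges in law to a Gaussian with covariance $2\Sigma$, so $\Sigma$ is determined. The characteristic function of the noise has no zeros and can be divided out. Theorems 1–3 therefore remain valid for noisy pair laws.

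These statements concern exact laws. With $n$ independent noise-free pairs at each of the lags $\tau$ and $2\tau$, a difference quotient of Eq. (11) estimates $\int m_1\phi\,dy$ with root mean square error $O(\tau+\tau^{-1}n^{-1/2})$. For a regular model and fixed $\phi$ this is $O(n^{-1/4})$ when $\tau=n^{-1/4}$. No optimality is claimed.

## VIII. Conclusions

For a scalar second order process with finite mean kinetic energy, two positions determine the drift and diffusion functions. The information lies in the lag dependence of the histogram of position and chord velocity. In the periodic setting the threshold for the required velocity moment is $p=1$.

In higher dimensions pair laws cannot detect the handedness of a rotationally symmetric process in $\mathbb R^3$ or on the sphere. Under the regularity and integrability conditions stated above, and for a common diffusion matrix, no such ambiguity occurs for mechanical systems or among planar systems with $\kappa<2/3$.

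We have not decided the endpoint $p=1$, nor whether the second moment in setting (a) can be weakened. The best constant in Theorem 3 lies between $2/3$ and $4$. Our planar counterexample has heavy tails in $x$, and we do not know whether one with rapidly decaying density exists.

## Appendix A: Proof of Eq. (9)

Let $\eta$ be supported in $[-r,r]$. Let $K_1$ be the closed 1-neighbourhood of the support of $\chi$ in setting (a), and the whole circle in setting (b). In (a) put $p=2$.

We have $|b(v,w)|\le C\min(|v-w|,|v-w|^2)$. Hence $|G|\le CS$, where $S=\tau^{-1}\int_0^\tau|V_t|\,dt$. Note that $\|S\|_p\le\|V_0\|_p$ and $S\to|V_0|$ in $L^p$.

Moreover, $G=0$ unless $X$ visits the support of $\chi$ and $V$ visits $[-r,r]$ during $[0,\tau]$. If $V$ avoids this interval, then all $V_t$ and their mean $W$ lie in one half line, on which $\phi$ is affine.

Two exceptional events are removed. Let $F_1=\{\tau S\ge1\}$ in (a) and $F_1=\emptyset$ in (b). Uniform integrability of $S^2$ in (a) gives

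$$\mathbb E[S;F_1]\le\tau\,\mathbb E[S^2;S\ge1/\tau]=o(\tau).$$

Choose a smooth $\zeta$ with compact support in phase space that equals one on $K_1\times[-r-1,r+1]$. Then $Z_t=\zeta(Y_t)V_t$ is an Itô process with bounded coefficients. By the Burkholder–Davis–Gundy inequality, $Z^*=\sup_{t\le\tau}|Z_t-Z_0|$ satisfies $\mathbb E(Z^*)^q=O(\tau^{q/2})$ for every $q\ge2$. The event $F_2=\{Z^*\ge1/2\}$ thus has a probability smaller than any power of $\tau$. Hölder's inequality gives $\mathbb E[S;F_2]=o(\tau)$.

Suppose that $G\ne0$ and neither event occurs. Then $X$ stays in $K_1$. Also $|V|$ stays below $r+1$, since otherwise $Z$ would vary by at least one. So $V=Z$ on $[0,\tau]$ and $|G|\le C(Z^*)^2$. The variables $\tau^{-1}G\,1_{(F_1\cup F_2)^c}$ are therefore bounded in $L^2$, and it suffices to find their limit in law.

By continuity of $f$ and $g$, the difference $\tau^{-1/2}[V_{\sigma\tau}-V_0-g(Y_0)B_{\sigma\tau}]$ tends to zero in probability, uniformly in $\sigma\in[0,1]$. A Taylor expansion of $b$ shows that $G/\tau$ converges in law to

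$$\tfrac12\,\chi(X_0)\eta(V_0)D(Y_0)\int_0^1(\beta_\sigma-\bar\beta)^2\,d\sigma .$$

Here $\beta$ is a Wiener process independent of $Y_0$, and $\bar\beta$ is its mean over $[0,1]$. The integral has expectation $\frac12-\frac13=\frac16$, which proves Eq. (9).

## Appendix B: Proof of Eqs. (11) and (12)

The process $U_t=[X_t-X_0+(\tau-t)V_t]/\tau$ leads from $U_0=V_0$ to $U_\tau=W_\tau$. It obeys $dU_t=w\,dV_t$ with $w=1-t/\tau$. Let $L$ be the generator of $Y$, and denote the values of $U$ by $z$. The generator of $(Y,U)$ is

$$L_w=L+wf_i\partial_{z_i}+wD_{ij}\partial_i\partial_{z_j}+\tfrac12w^2D_{ij}\partial_{z_i}\partial_{z_j}.$$

Let $\phi$ be supported in $K\times\{|v|\le r\}$, and let $t_1$ be the first time with $|Y_t-Y_0|=1$. If $X_0\in K$, then $X$ stays in the closed 1-neighbourhood of $K$ up to $t_1$. Stationarity, the local sixth moments and the Burkholder–Davis–Gundy inequality give

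$$\mathbb P(X_0\in K,\ t_1\le\tau)\le\mathbb E\big[1_K(X_0)\,|Y_{\tau\wedge t_1}-Y_0|^6\big]=O(\tau^3).$$

Put $C=K\times\{|v|\le r+1\}$, and let $\zeta\in C_c^\infty$ equal one on the 1-neighbourhood of $C$. Since $|W_\tau-V_0|\le1$ when $t_1>\tau$,

$$\mathbb E\,\phi(X_0,W_\tau)=\mathbb E\big[1_C(Y_0)\,\zeta(Y_\tau)\,\phi(X_0,U_\tau)\big]+O(\tau^3).$$

The function $\zeta(y)\phi(x_0,z)$ is smooth with compact support. Three applications of Dynkin's formula therefore give

$$\mathbb E\,\phi(X_0,W_\tau)=\langle\phi\rangle+\tau\int_0^1\langle L_w\phi\rangle\,dw+\tau^2\iint_{0<\beta<w<1}\langle L_wL_\beta\phi\rangle\,d\beta\,dw+O(\tau^3).$$

The operators act on $\phi(x_0,z)$ with $x_0$ frozen, and afterwards one sets $(x_0,z)=(x,v)$. In particular $L_\beta\phi=\beta f_i\phi_i+\frac12\beta^2D_{ij}\phi_{ij}$, which yields the first order term.

For the second order term write $L=\mathcal A+\mathcal S$, with

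$$\mathcal A=v\cdot\nabla_x+a_i\partial_i,\qquad\mathcal S=s_i\partial_i+\tfrac12D_{ij}\partial_i\partial_j .$$

By Eqs. (4) and (10), $\mathcal A$ is antisymmetric and $\mathcal S$ is symmetric with respect to $\rho$. For a smooth $c(y)$ and a compactly supported $k(x_0,z)$, evaluation at $(x_0,z)=(x,v)$ gives

$$L_w(ck)=kLc+wD_{ij}\,\partial_ic\,\partial_jk+c\big(wf_i\partial_ik+\tfrac12w^2D_{ij}\partial_i\partial_jk\big).$$

Now use $\langle kLc\rangle=\langle c(\mathcal S-\mathcal A)k\rangle$ and $\langle D_{ij}\partial_ic\,\partial_jk\rangle=-2\langle c\,\mathcal Sk\rangle$. With $\alpha=1-w$,

$$\langle L_w(ck)\rangle=\Big\langle c\,\big[-v\cdot\nabla_x+\alpha(s_i-a_i)\partial_i+\tfrac12\alpha^2D_{ij}\partial_i\partial_j\big]k\Big\rangle .$$

Apply this to $(c,k)=(\beta f_i,\phi_i)$ and $(\frac12\beta^2D_{ij},\phi_{ij})$. Then integrate over the triangle $\alpha,\beta>0$, $\alpha+\beta<1$, where $\alpha^j\beta^l$ has integral $j!\,l!/(j+l+2)!$. The two terms with third velocity derivatives and no $x$-derivative both have weight $1/120$. They add up through $f+(s-a)=2s$, and Eq. (12) follows.

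## Appendix C: Two integration lemmas

**Lemma 2.** *Let $J\in C^1\cap L^1(\mathbb R^N)$ be divergence free and let $h\in C^1$. If $J\cdot\nabla h\in L^1$, then $\int J\cdot\nabla h\,dv=0$.*

*Proof.* Test $\partial_iJ_i=0$ with $\zeta(v/n)\,k\arctan(h/k)$, where $\zeta$ is a cutoff. Let first $n\to\infty$ and then $k\to\infty$, using dominated convergence. ∎

The next lemma is a version of the estimate of Bogachev and Röckner [17].

**Lemma 3.** *Let a regular model have $D=d(x)\,\mathrm{Id}$, with $d$ between two positive constants, and $\langle|f|^2\rangle<\infty$. Then $\langle|s|^2\rangle<\infty$.*

*Proof.* Choose $\Phi$ with $\Phi(0)=\Phi'(0)=0$, where $\Phi''\in C_c^\infty(0,\infty)$ and $0\le\Phi''(r)\le1/r$. Then $\Phi'$ is bounded and $0\le\Phi(\rho)\le C\rho$. Multiply Eq. (4) by $\zeta_n\Phi'(\rho)$, where $\zeta_n=\zeta(y/n)$ is a cutoff with values in $[0,1]$, and integrate by parts:

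$$\tfrac12\int\zeta_n\,d\,\Phi''|\nabla_v\rho|^2=\int\zeta_n\,\rho\,\Phi''f\cdot\nabla_v\rho+\int\Big[\Phi\big(v\cdot\nabla_x\zeta_n+\tfrac d2\Delta_v\zeta_n\big)+\rho\,\Phi'f\cdot\nabla_v\zeta_n\Big].$$

The last integral tends to zero by dominated convergence. Young's inequality then gives $\int d\,\Phi''|\nabla_v\rho|^2\le4\langle|f|^2/d\rangle$. Letting $\Phi''(r)$ increase to $1/r$ proves the claim, since $s=\frac d2\nabla_v\log\rho$. ∎
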